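\documentclass[12pt]{article}
\usepackage[a4paper,margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,enumitem}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lemma}[theo]{Lemma}
\newtheorem{rem}[theo]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\teps}{\tilde{\varepsilon}}
\newcommand{\eop}{\hfill$\square$\medskip}

\begin{document}

\title{\bf Complete Instruments Need Not Identify a Nonparametric
Transformation Model with Heteroscedasticity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
The heteroscedastic transformation model with endogenous regressors is considered for errors with positive, continuous conditional densities. An instrument that is complete and independent of the error need not identify the regression and variance functions. This refutes the instrumental variable version of a conjecture of Kloodt. Under a logarithmic moment condition, the pairs of models that such an instrument can fail to separate are characterized. If the endogenous regressor takes finitely many values, identification is restored when the instrument can induce each of them with probability above $5/6$. The optimal constant is $2/3$ for three values, $3/4$ for four values and between $3/4$ and $5/6$ for more. For uniform local identification it is exactly $3/4$ from four values on.
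\end{abstract}

\section{Introduction}

Suppose that a real valued response $Y$ depends on regressors $X$ and $W$ through
\begin{equation}\label{model}
h(Y)=g(X,W)+\sigma(X,W)\eps,
\end{equation}
where $h$, $g$, $\sigma$ and the error distribution are unknown. The regressor $W$ is endogenous, $X$ is independent of $\eps$ given $W$, and an instrument $Z$ for $W$ is observed. How much has to be demanded of $Z$ so that the distribution of $(Y,X,W,Z)$ determines $h$, $g$ and $\sigma$?

For constant $\sigma$ the answer is known. Building on \citet{Hor1996} and \citet{EHN2004}, \citet{CKC2015} obtained $h$ from the conditional independence. They then obtained $g$ from $E[\eps|Z]=0$ and the completeness condition of \citet{NP2003}. For regressors that are all exogenous, \citet{Klo2020a} proved identification with a nonparametric variance function, and estimators followed in \citet{Klo2020b}. In Remark 2.2\,b), \citet{Klo2020a} conjectured that the identification result extends to endogenous regressors in the manner of \citet{CKC2015}. That remark lists no assumptions. It is read here as the statement that conditional independence and a complete instrument identify all components of (\ref{model}).

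Once $h$ is known, (\ref{model}) is an instrumental variable quantile model. For such models, \citet{CH2005,CH2013} gave rank conditions that involve the conditional densities of the response, and \citet{CCLN2014} studied local identification. \citet{MSS2019} estimated parametric location--scale models with instruments. Other approaches restrict the way in which $W$ is generated, see \citet{Tor2015}, \citet{DF2015} and, for transformation models, \citet{VvK2019}. These are sufficient conditions of another kind than completeness. They leave open whether completeness is enough when the model has the rigid form (\ref{model}) and all quantiles are used at once.

It is shown here that the conjecture holds for $h$, but fails for $g$ and $\sigma$, even if $Z$ is fully independent of $\eps$. Under the regularity assumptions of Section \ref{idea} the failure is universal: whenever $W$ takes more than two values, every distribution of $(Y,X,W)$ from the model can be supplemented by a complete instrument that does not identify it. Under a logarithmic moment condition, two given models can be confounded in this way if and only if a certain planar random vector, which compares their locations and scales, is not concentrated on a line.

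The second question is how strong an instrument has to be instead. For $W$ with $m$ values, this is answered in terms of the observable distribution of $(W,Z)$ alone. Identification holds if each value of $W$ has conditional probability above $\min(1-1/m,5/6)$ for some value of $Z$. In particular, the required probability does not tend to one as $m$ grows. Counterexamples exist for every bound below $\min(1-1/m,3/4)$. The threshold is thus found exactly for $m=3$ and $m=4$. For $m\geq5$ it is found exactly for uniform local identification, while a gap remains for global identification.

Section \ref{idea} contains the assumptions, the ideas and the three theorems, and Section \ref{conclusion} concludes. The Appendix provides two constructions of instruments and the proofs.

\section{The Idea and the Results}\label{idea}

Let $X,W,Z$ be finite dimensional random vectors. The first three assumptions do not involve the instrument.
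\begin{enumerate}[label=(\textbf{A\arabic*})]
\item\label{A1} Equation (\ref{model}) holds. The function $h$ is a continuously differentiable bijection of $\R$ with $h'>0$, $h(0)=0$ and $h(1)=1$. The functions $g$ and $\sigma>0$ are measurable, and $\sigma(X,W)$ is not almost surely a function of $W$ alone.
\item\label{A2} $\eps$ and $X$ are independent given $W$. For every $w$, the conditional density of $\eps$ given $W=w$ is continuous and positive on $\R$.
\item\label{A3} $E[\eps]=0$ and $\operatorname{Var}(\eps)=1$.
\end{enumerate}
The other two state that the instrument is valid and complete.
\begin{enumerate}[label=(\textbf{A\arabic*}),start=4]
\item\label{A4} $\eps$ and $Z$ are independent.
\item\label{A5} If $E|\chi(W)|<\infty$ and $E[\chi(W)|Z]=0$, then $\chi(W)=0$ almost surely.
\end{enumerate}
A triple $(h,g,\sigma)$ determines its error through (\ref{model}). It is called a \emph{representation} of the distribution of $(Y,X,W,Z)$ if \ref{A1}--\ref{A4} hold. The model is \emph{identified} if there is only one representation, where $g$ and $\sigma$ are considered up to null sets. Since \ref{A3} and \ref{A4} imply $E[\eps|Z]=0$ and $E[\eps^2|Z]=1$, all counterexamples below also apply to the model defined by these two moment restrictions.

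\subsection{Reduction to a Family of Affine Maps}

Let $(h,g,\sigma)$ and $(\tilde h,\tilde g,\tilde\sigma)$ fulfil \ref{A1} and \ref{A2}, with errors $\eps$ and $\teps$. The first step adapts the argument of \citet{Klo2020a}, which rests on differentiability at a single point, to the distribution given $W$. Put
$$T=\tilde h\circ h^{-1},\qquad L_{x,w}(e)=g(x,w)+\sigma(x,w)e,\qquad A_w=F_{\teps|W=w}^{-1}\circ F_{\eps|W=w},$$
and define $\tilde L_{x,w}$ analogously. Equating the two expressions for the conditional distribution function of $Y$ gives
\begin{equation}\label{conj}
T\circ L_{x,w}=\tilde L_{x,w}\circ A_w
\end{equation}
for almost all $(x,w)$. By \ref{A1}, there are two such points $(x,w)$ and $(x',w)$ with $\sigma(x,w)<\sigma(x',w)$. The map $\gamma=L_{x,w}\circ L_{x',w}^{-1}$ has a slope $s<1$ and a fixed point $u_0$, and (\ref{conj}) yields $T\circ\gamma=\tilde\gamma\circ T$ for an affine map $\tilde\gamma$ with some slope $\tilde s$. Hence $sT'(\gamma(u))=\tilde sT'(u)$. The choice $u=u_0$ shows $s=\tilde s$, so that $T'(u)=T'(\gamma^n(u))\to T'(u_0)$ for every $u$. Thus $T$ is affine. As it fixes $0$ and $1$, it is the identity, and by (\ref{conj}) almost every $A_w$ is affine. This proves the first part of the next lemma. The second part is immediate.

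\begin{lemma}\label{reduction}
If two triples fulfil \ref{A1} and \ref{A2}, then $\tilde h=h$ and there are measurable functions $a$ and $b>0$ such that almost surely
\begin{equation}\label{ab}
\teps=A_W(\eps)=a(W)+b(W)\eps,\qquad\tilde\sigma=\frac{\sigma}{b},\qquad\tilde g=g-\frac{a\sigma}{b}.
\end{equation}
Conversely, for any such $a$ and $b$, (\ref{ab}) turns a triple fulfilling \ref{A1} and \ref{A2} into another one.
\end{lemma}

Therefore, everything depends on whether $\eps$ and $a(W)+b(W)\eps$ can both be independent of $Z$.

\subsection{What Completeness Can and Cannot Exclude}

If $b$ is constant, taking conditional means shows that $E[a(W)|Z]$ is constant, and completeness applies. This is the homoscedastic argument. If $a=0$, the same can be done with $\log|\teps|=\log b(W)+\log|\eps|$. In both cases, a function of $W$ is written as a function of $\teps$ minus a function of $\eps$. Such a decomposition exists whenever the points $(a(w),b(w))$ lie on a line.

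To see what may happen otherwise, ignore \ref{A2} and \ref{A3} for a moment. Let $\eps$ be uniform on $[0,1]$ and let $A_1(e)=e$, $A_2(e)=2e$ and $A_3(e)=2e-1$. Suppose that one value of the instrument induces $W=1$, while another induces $W=2$ for $\eps\leq1/2$ and $W=3$ for $\eps>1/2$. In both cases $A_W(\eps)$ is uniform, although the mean of $\log b(W)$ has changed. Selection has hidden a change of scale. The first theorem shows that this can be arranged for all regular error distributions and all noncollinear families, with a complete instrument.

\begin{theo}\label{complete}
Let two different triples fulfil \ref{A1}--\ref{A3} for the same $(Y,X,W)$, and let $a,b$ be as in (\ref{ab}).
\begin{enumerate}[label=\alph*)]
\item If $(a(W),b(W))$ is not concentrated on a straight line, then on an extension of the probability space there is a variable $Z$, uniform on $[0,1]$, such that \ref{A5} holds and both triples fulfil \ref{A4}.
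\item If $(a(W),b(W))$ is concentrated on a straight line and $E|\log b(W)|<\infty$, there is no $Z$ such that \ref{A5} holds and both triples fulfil \ref{A4}.
\end{enumerate}
\end{theo}

The proof is given in Appendix \ref{proofcomplete}. By part b), \ref{A1}--\ref{A5} identify the model if $W$ is binary. If $W$ is not concentrated on two points, let $(a(W),b(W))$ take three noncollinear values and standardize $\teps$, which preserves noncollinearity. Part a) then shows that \emph{every} such distribution of $(Y,X,W)$ fulfilling \ref{A1}--\ref{A3} extends to one that fulfils \ref{A1}--\ref{A5} and is not identified.

\subsection{How Strong the Instrument Has to Be}

From now on let $W$ take the values $1,\dots,m$, each with positive probability, and define
$$\delta_w=\operatorname*{ess\,inf}_z\,P(W\neq w|Z=z),\qquad\delta=\max_w\delta_w.$$
In a randomized experiment, $\delta_w$ is the rate of noncompliance in the arm that promotes treatment $w$ most effectively.

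In that arm, $A_w(\eps)$ and $\teps$ differ only on an event of probability $\delta_w$. Since their distributions do not depend on the arm, the noncompliers have to carry one of these distributions to the other. They can only move between the lines $A_1,\dots,A_m$, so that they cannot be too rare. Moreover, affine functions form a space of dimension two. For this reason three or four well chosen lines control all the others, and bounds result that do not depend on $m$.

\begin{theo}\label{strong}
Assume \ref{A1}--\ref{A4} and let $W$ take $m<\infty$ values.
\begin{enumerate}[label=\alph*)]
\item If $\sum_w\delta_w<1$ or $\delta<1/6$, the model is identified.
\item If $\delta<1/4$, every other representation satisfies
$$\frac{\max_wb(w)}{\min_wb(w)}\geq1+\Big(\frac14-\delta\Big).$$
\end{enumerate}
\end{theo}

For the opposite direction, consider maps $A_w(e)=e+\eta v_w(e)$ with affine $v_w$ and small $\eta$. To first order in $\eta$, the variable $A_W(\eps)$ is independent of $Z$ if the mean displacement $E[v_W(\eps)|\eps,Z]$ does not depend on $Z$. For each value of $\eps$ this is a finite system of linear equations. Lemma \ref{exact} in the Appendix turns its solutions into exactly independent variables, provided that two of the $v_w$ differ by a nonzero constant. This leads to the following examples.

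\begin{theo}\label{sharp}
\begin{enumerate}[label=\alph*)]
\item Let $m=3$. Consider any distribution of $(W,Z)$ such that $Z$ takes finitely many values, all $P(W=w|Z=z)$ are positive and $\delta_1+\delta_2+\delta_3>1$. It is the marginal of a distribution of $(Y,X,W,Z)$ with two representations.
\item Let $m\geq3$ and $\theta>0$. There is a distribution with $W,Z\in\{1,\dots,m\}$ that fulfils \ref{A1}--\ref{A5} as well as
$$\sum_w\delta_w<1+\theta\qquad\text{and}\qquad\delta<\frac{1}{\min(m,4)}+\theta,$$
and that has a second representation with $\max_w(|a(w)|+|b(w)-1|)<\theta$. For $m=3$, the error $\eps$ can be chosen standard normal.
\end{enumerate}
\end{theo}

The two theorems are proven in Appendices \ref{proofstrong} and \ref{proofsharp}. Two remarks close the section. One collects the resulting thresholds, and the other shows that knowing the error distribution does not rescue the conjecture.

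\begin{rem}\label{thresholds}\upshape
Let $p_m$ be the infimum of all $p$ such that \ref{A1}--\ref{A5} and $1-\delta\geq p$ imply identification for $W$ with $m$ values. Theorems \ref{strong} and \ref{sharp} give
$$p_3=\frac23,\qquad p_4=\frac34,\qquad\frac34\leq p_m\leq\frac56\quad(m\geq5).$$
Say that \emph{uniform local identification} holds at level $p$ if there is some $\theta>0$ such that no distribution with \ref{A1}--\ref{A5} and $1-\delta\geq p$ has a second representation with $\max_w(|a(w)|+|b(w)-1|)<\theta$. For every $m\geq4$, this property holds if $p>3/4$ and fails if $p<3/4$.

For $m=3$ and finitely many instrument values, every positive first stage with $\sum_w\delta_w\neq1$ is classified. For example, let the matrix $(P(W=w|Z=z))$ have diagonal entries $0.66$ and all other entries $0.17$. Its eigenvalues are $1$, $0.49$ and $0.49$, so it is far from singular, but it does not guarantee identification. The matrix with entries $0.68$ and $0.16$ does.
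\end{rem}

\begin{rem}\upshape
Let $\eps$ and $\xi$ be standard normal and $W_2$ uniform on $\{1,2\}$, all independent. Put $W_1=\xi-W_2\eps$ and $W=(W_1,W_2)$. Then $\eps$ has a nondegenerate normal distribution given $W$. If $\chi(W)$ is almost surely a function of $(\eps,\xi)$, then $\chi(\xi-\eps,1)=\chi(\xi-2\eps,2)$ almost surely. As $(\xi-\eps,\xi-2\eps)$ has a positive density, $\chi(W)$ is constant. Lemma \ref{duality}, applied to the space of integrable functions of $(\eps,\xi)$, gives a complete instrument independent of $(\eps,\xi)$. For all $t\in[0,\pi/2]$,
$$\eps\cos t+\xi\sin t=W_1\sin t+(\cos t+W_2\sin t)\eps$$
is standard normal, independent of $Z$ and of the form (\ref{ab}). With an independent standard normal $X$ and $Y=X+e^X\eps$, one obtains a whole curve of representations with standard normal errors.
\end{rem}

\section{Conclusion and Outlook}\label{conclusion}

The result of \citet{CKC2015} allows endogeneity and that of \citet{Klo2020a} allows heteroscedasticity. It has been shown that the two cannot be combined under completeness alone. Under \ref{A1}--\ref{A5} the transformation function is identified, but the regression and variance functions need not be once the endogenous regressor takes three values. For regressors with finitely many values, a sufficiently high compliance rate can replace completeness, and this condition can be checked from the distribution of $(W,Z)$.

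The value of $p_m$ for $m\geq5$ has not been determined. By Theorem \ref{strong}\,b), a counterexample with a compliance rate $p>3/4$ would need a ratio $\max b/\min b$ of at least $p+1/4$, so it could not come from a perturbation argument like the one used here. It would also be useful to find a counterpart of Theorem \ref{strong} for continuously distributed regressors.

\appendix

\section{Two Constructions of Instruments}

The first construction uses the duality between measures with fixed marginals and sums of functions of the coordinates, which is familiar from \citet{Dou1964} and \citet{Lin1965}. Let $L^1$ and $L^\infty$ be the spaces of integrable and of essentially bounded functions of $(\eps,W)$.

\begin{lemma}\label{duality}
Let $\mathcal V$ be a closed subspace of $L^1$ that contains the constants, but no other function of $W$ alone. Then there is a variable $Z$, uniform on $[0,1]$, that fulfils \ref{A5} and $E[U|Z]=E[U]$ for all $U\in\mathcal V$.
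\end{lemma}

\noindent\textbf{Proof:} Since $L^1$ is separable, the unit ball of the annihilator $\mathcal V^\perp\subseteq L^\infty$ is compact and metrizable in the weak$^*$ topology. Let $(k_j)_{j\geq1}$ be dense in it. By the Hahn--Banach theorem, $U\in L^1$ belongs to $\mathcal V$ if and only if $E[Uk_j]=0$ for all $j$. Given $(\eps,X,W)$, let $Z$ have the density
$$1+\sum_{j\geq1}2^{-j-1}k_j(\eps,W)\cos(\pi jz),\qquad z\in[0,1],$$
which is at least $1/2$ and integrates to one. Because $E[k_j]=0$, the variable $Z$ is uniform, and for $U\in L^1$
$$E[U|Z=z]=E[U]+\sum_{j\geq1}2^{-j-1}E[Uk_j]\cos(\pi jz).$$
By orthogonality of the cosines, this is constant if and only if $U\in\mathcal V$. In particular, $E[\chi(W)|Z]=0$ forces $\chi(W)$ to be constant and hence zero.\eop

The second construction makes first order solutions exact. Let $\Delta$ denote the set of probability vectors in $\R^m$.

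\begin{lemma}\label{exact}
Let $v_1\equiv0$, $v_2\equiv1$, let $v_3,\dots,v_m$ be affine functions, and let $f$ be a positive continuous density on $\R$. Let $q^1,\dots,q^N:\R\to\Delta$ be such that, outside a finite set, all $q^i$ are continuous and $\sum_wv_w(e)q^i_w(e)$ does not depend on $i$. Let $\theta>0$. Then for all sufficiently small $\eta>0$ there are positive continuous densities $\rho^1,\dots,\rho^N$ for $(\eps,W)$ on $\R\times\{1,\dots,m\}$ such that
\begin{enumerate}[label=(\roman*)]
\item $\eps$ has density $f$ under each $\rho^i$,
\item $\eps+\eta v_W(\eps)$ has the same distribution under each $\rho^i$,
\item $|\int\rho^i_w-\int fq^i_w|<\theta$ for all $i$ and $w$.
\end{enumerate}
\end{lemma}

\noindent\textbf{Proof:} First, the data are regularized. Take a continuous $\zeta:\R\to[0,1)$ whose support is compact and avoids the exceptional set, and for which $\int(1-\zeta)f$ is small. Replace $q^i_w$ by $\zeta q^i_w+(1-\zeta)/m$. Now the $q^i$ are positive and continuous, and $d^i=f(q^i-q^1)$ is a continuous, compactly supported solution of
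\begin{equation}\label{balance}
\sum_wd_w=0,\qquad\sum_wv_wd_w=0.
\end{equation}
These equations express $d_1$ and $d_2$ through $d_3,\dots,d_m$ with affine coefficients. Mollifying $d^i_3,\dots,d^i_m$ therefore gives a smooth solution that is uniformly close to $d^i$ and supported in a fixed compact interval. Both modifications change the integrals in (iii) arbitrarily little. So it may be assumed that the $d^i$ are smooth and that $fq^1+d^i>0$.

Now fix $i$ and write $d=d^i$ and $D_w(t)=\int_{-\infty}^td_w$. The map $A_w(e)=e+\eta v_w(e)$ has slope $b_w=1+O(\eta)$. With independent $U_1,\dots,U_m$ uniform on $[0,1]$, define
$$\xi=\eta\sum_w\frac{U_w}{b_w},\qquad\xi_w=\xi-\frac{\eta U_w}{b_w},\qquad\bar d_w(e)=E[d_w(e-\xi)]$$
and
$$R(t)=\sum_wE\big[D_w(A_w^{-1}(t)-\xi_w)\big].$$
Push each signed measure $\bar d_w(e)\,de$ forward by $A_w$ and sum over $w$. Since $A_w^{-1}(t)-\xi=A_w^{-1}(t-\eta U_w)-\xi_w$, and $U_w$ is independent of $\xi_w$, the sum has distribution function $\eta^{-1}\int_0^\eta R(t-u)\,du$. Its density is
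\begin{equation}\label{defect}
\frac{R(t)-R(t-\eta)}{\eta}.
\end{equation}
Each $D_w$ is constant near $\pm\infty$ and $\sum_wD_w\equiv0$. Hence $R$ vanishes outside a compact interval that does not depend on small $\eta$. On this interval $A_w^{-1}(t)=t-\eta v_w(t)+O(\eta^2)$. Moreover, $\xi_w=O(\eta)$ and $E[\xi_w]=\eta(m-1)/2+O(\eta^2)$. Taylor's formula and (\ref{balance}) give, uniformly in $t$,
$$R(t)=\sum_wD_w(t)-\eta\sum_w\Big(v_w(t)+\frac{m-1}{2}\Big)d_w(t)+O(\eta^2)=O(\eta^2).$$

Finally, put $d^*_1=\bar d_1-R/\eta$, $d^*_2=\bar d_2+R/\eta$ and $d^*_w=\bar d_w$ for $w\geq3$. Then $\sum_wd^*_w=0$. As $A_1$ is the identity and $A_2$ is the translation by $\eta$, the two corrections cancel (\ref{defect}) exactly, so that the images of the $d^*_w$ under the $A_w$ also sum to zero. Thus $\rho^i=fq^1+d^*$ fulfils (i) and (ii). For $\eta\to0$, $d^*$ converges uniformly to $d$ with support in a fixed compact interval, which gives positivity and (iii).\eop

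\section{Proof of Theorem \ref{complete}}\label{proofcomplete}

\textbf{Part a).} Let $\mathcal V$ be the closure in $L^1$ of all $\psi(\teps)-\phi(\eps)$ with bounded measurable $\phi,\psi$. It suffices to show that every $\chi(W)\in\mathcal V$ is constant, since Lemma \ref{duality} then provides a complete instrument that is independent of $\eps$ and independent of $\teps$.

Choose $\phi_n,\psi_n$ with $\sum_nE|\psi_n(\teps)-\phi_n(\eps)-\chi(W)|<\infty$. The conditional densities of $\eps$ are bounded away from zero on compact sets. Hence, for all $w$ in a set $\mathcal W$ of probability one,
$$\psi_n\circ A_w-\phi_n\to\chi(w)\quad\text{in }L^1_{\rm loc}(\R).$$
This type of convergence is preserved under affine changes of the argument. Composing the relation for $w'$ with $A_{w'}^{-1}\circ A_w$ and subtracting it from the one for $w$ leads to
\begin{equation}\label{cobound}
\phi_n\circ A_{w'}^{-1}\circ A_w-\phi_n\to\chi(w)-\chi(w')\qquad\text{for all }w,w'\in\mathcal W.
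\end{equation}
Let $\Gamma$ be the set of increasing affine maps $\gamma$ for which $\phi_n\circ\gamma-\phi_n$ converges in $L^1_{\rm loc}(\R)$ to a constant $c(\gamma)$. The identity
$$\phi_n\circ\gamma\circ\gamma'-\phi_n=(\phi_n\circ\gamma-\phi_n)\circ\gamma'+(\phi_n\circ\gamma'-\phi_n)$$
shows that $\Gamma$ is a group and that $c:\Gamma\to(\R,+)$ is a homomorphism. In view of (\ref{cobound}), it remains to prove $c\equiv0$.

There are $w_0,w_1,w_2\in\mathcal W$ whose points $(a(w_i),b(w_i))$ are not collinear. For $i=1,2$ write $\gamma_i(e)=A_{w_0}^{-1}(A_{w_i}(e))=e+\alpha_i+\beta_ie$. The vectors $(\alpha_1,\beta_1)$ and $(\alpha_2,\beta_2)$ are linearly independent, so that
$$\gamma_1(\gamma_2(0))-\gamma_2(\gamma_1(0))=\beta_1\alpha_2-\beta_2\alpha_1\neq0.$$
The commutator of $\gamma_1$ and $\gamma_2$ is therefore a nontrivial translation, and $c$ vanishes on it. Thus there is some $\tau>0$ with $\phi_n(\cdot+k\tau)-\phi_n\to0$ in $L^1_{\rm loc}(\R)$ for all $k\in\mathbb Z$.

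Let $V$ be any random variable that is uniform modulo $\tau$ and has a bounded, compactly supported density $p$. Then $\sum_kp(u+k\tau)=1/\tau$ almost everywhere, and
\begin{equation}\label{modulo}
E[\phi_n(V)]-\frac1\tau\int_0^\tau\phi_n(u)\,du=\sum_k\int_0^\tau\big(\phi_n(u+k\tau)-\phi_n(u)\big)p(u+k\tau)\,du\to0,
\end{equation}
because only finitely many $k$ contribute. Now let $\gamma\in\Gamma$ have slope $s$, let $U_1,U_2$ be independent and uniform on $[0,1]$, and consider
$$V=\tau U_1+\frac{\tau}{s}U_2,\qquad\gamma(V)=\gamma(0)+s\tau U_1+\tau U_2.$$
Each of these variables contains an independent summand that is uniform on $[0,\tau]$, so (\ref{modulo}) applies to both. Consequently,
$$c(\gamma)=\lim_{n\to\infty}E\big[\phi_n(\gamma(V))-\phi_n(V)\big]=0.$$

\medskip\noindent\textbf{Part b).} Suppose that such a $Z$ exists. If $b(W)$ is constant, then $a(W)=\teps-b\eps$ is integrable and $E[a(W)|Z]=0$. So $a(W)=0$ by \ref{A5} and $b=1$ by \ref{A3}, which contradicts the assumption that the triples differ.

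Otherwise, the line has the form $a+e_0b=t_0$ with constants $e_0,t_0$, that is, $\teps-t_0=b(W)(\eps-e_0)$. Let $K_n$ and $\tilde K_n$ be the variables $\log|\eps-e_0|$ and $\log|\teps-t_0|$ truncated at $\pm n$. Their difference $\tilde K_n-K_n$ converges almost surely to $\log b(W)$ and is bounded in absolute value by $|\log b(W)|$. By \ref{A4}, $E[\tilde K_n-K_n|Z]$ is constant, and by dominated convergence so is $E[\log b(W)|Z]$. Now \ref{A5} shows that $b(W)$ is constant, which was already excluded.\eop

\section{Proof of Theorem \ref{strong}}\label{proofstrong}

Suppose that there is a second representation, and let $A_1,\dots,A_m$ be the maps from Lemma \ref{reduction}. They are not all equal, since otherwise \ref{A3} would force them to be the identity. For $S\subseteq\{1,\dots,m\}$ define the half-open interval
$$I_S(e)=\Big[\min_{w\in S}A_w(e),\ \max_{w\in S}A_w(e)\Big).$$
The following bound is a variant of the triangle inequality for transport distances on the line.

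\begin{lemma}\label{transport}
Let $\Lambda$ be a $\sigma$-finite measure on $\R$ such that $\Lambda(I_{\{w,w'\}}(e))\leq C$ for all $w\in S$, $w'\in\{1,\dots,m\}$ and $e\in\R$. Then
$$E[\Lambda(I_S(\eps))]\leq C\sum_{w\in S}\delta_w.$$
\end{lemma}

\noindent\textbf{Proof:} Let $G_w$ and $G$ be the distribution functions of $A_w(\eps)$ and $\teps=A_W(\eps)$. For fixed $t$, the events $\{A_w(\eps)\leq t\}$ are nested. Hence
\begin{equation}\label{nested}
P(t\in I_S(\eps))=\max_{w\in S}G_w(t)-\min_{w\in S}G_w(t)\leq\sum_{w\in S}|G_w(t)-G(t)|.
\end{equation}
By \ref{A4}, $G_w$ and $G$ are also the conditional distribution functions given $Z=z$ for almost all $z$. For these $z$,
$$|G_w(t)-G(t)|\leq P\big(t\in I_{\{w,W\}}(\eps)\,\big|\,Z=z\big).$$
The interval on the right is empty if $W=w$. Fubini's theorem thus gives $\int|G_w-G|\,d\Lambda\leq CP(W\neq w|Z=z)$ for $w\in S$, and hence $\int|G_w-G|\,d\Lambda\leq C\delta_w$. Integrating (\ref{nested}) finishes the proof.\eop

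Suppose that the maps $A_w$, $w\in S$, are not all equal. Then
$$H_S=\Big(\max_{w\in S}A_w\Big)\circ\Big(\min_{w\in S}A_w\Big)^{-1}$$
is an increasing homeomorphism of $\R$ with $H_S(t)\geq t$. It has at most one fixed point, because distinct lines meet at most once. Removing this point, if there is one, leaves one or two open intervals. In each of them choose one orbit $\{H_S^k(t):k\in\mathbb Z\}$, and let $\Lambda_S$ be the counting measure on the chosen orbits. Each orbit is increasing and tends to both ends of its interval. As every $I_S(e)$ has the form $[t,H_S(t))$, it contains exactly one orbit point, except for at most one $e$, for which it is empty. Therefore
\begin{equation}\label{one}
E[\Lambda_S(I_S(\eps))]=1.
\end{equation}

\medskip\noindent\textbf{The bound on $\sum_w\delta_w$.} For $S=\{1,\dots,m\}$, Lemma \ref{transport} applies to $\Lambda_S$ with $C=1$, and (\ref{one}) yields $\sum_w\delta_w\geq1$.

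\medskip\noindent\textbf{The collinear case.} If the points $(a(w),b(w))$ are collinear, let $S$ consist of two indices belonging to the two outermost points. Every $A_w$ is a convex combination of these two maps, so that again $C=1$. This gives $\delta\geq1/2$, which is incompatible with both $\delta<1/6$ and $\delta<1/4$. For the rest of the proof the points are assumed not to be collinear.

\medskip\noindent\textbf{The bound $\delta\geq1/6$.} Let $w_1$ and $w_2$ belong to the smallest and the largest slope. These slopes differ, so the two lines meet in a point $(e_0,t_0)$. Let $w_3$ maximize $|A_w(e_0)-t_0|$ and call the maximum $r$. Noncollinearity implies $r>0$. Put $S=\{w_1,w_2,w_3\}$.

For all $w$ and $e$, the number $t_0+b(w)(e-e_0)$ lies between $A_{w_1}(e)$ and $A_{w_2}(e)$. Its distance from $A_w(e)$ is at most $r$, and it equals $r$ for $w=w_3$. This has two consequences. First, every $I_S(e)$ has length at least $r$, so that the atoms of $\Lambda_S$ are at least $r$ apart. Second, every $A_{w'}(e)$ is within distance $r$ of $I_S(e)$. For $w\in S$, the interval $I_{\{w,w'\}}(e)$ is thus covered by $I_S(e)$ and one adjacent half-open interval of length $r$, each of which contains at most one atom. Lemma \ref{transport} with $C=2$ and (\ref{one}) give $1\leq6\delta$. This completes part a).

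\medskip\noindent\textbf{Part b).} Put $\eta=\max b/\min b-1$. It has to be shown that $\eta\geq1/4-\delta$, so $\eta<1/2$ may be assumed. Lemma \ref{transport} does not use the standardization of $\teps$. After replacing $\teps$ by $A_{w_1}^{-1}(\teps)$, the map $A_{w_1}$ is the identity and all slopes lie in $[1,1+\eta]$.

The next step is the classical choice of an Auerbach basis. Regard the differences $A_w-A_{w'}$ as vectors in $\R^2$ and select two of them, $u_1$ and $u_2$, whose determinant has maximal absolute value. Let $S_1$ and $S_2$ be the corresponding pairs of indices. The determinant is nonzero, and by Cramer's rule every difference equals $s_1u_1+s_2u_2$ with $|s_1|,|s_2|\leq1$. Hence $\omega=|u_1|+|u_2|$ is positive and
$$|A_w(e)-A_{w'}(e)|\leq\omega(e)\qquad\text{for all }w,w',e.$$
Moreover, $\omega$ is Lipschitz continuous with constant $2\eta$. Every $t\in I_{\{1,\dots,m\}}(e)$ satisfies $|t-e|\leq\omega(e)$ and consequently
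$$(1-2\eta)\omega(e)\leq\omega(t)\leq(1+2\eta)\omega(e).$$
For $\Lambda(dt)=dt/\omega(t)$, this shows that Lemma \ref{transport} holds with $C=1/(1-2\eta)$ and that
$$\Lambda(I_{S_1}(e))+\Lambda(I_{S_2}(e))\geq\frac{|u_1(e)|+|u_2(e)|}{(1+2\eta)\omega(e)}=\frac{1}{1+2\eta}.$$
Applying the lemma to $S_1$ and to $S_2$ and adding the results gives
$$4\delta\geq\frac{1-2\eta}{1+2\eta}\geq1-4\eta,$$
as required.\eop

\section{Proof of Theorem \ref{sharp}}\label{proofsharp}

All examples are obtained from Lemma \ref{exact} with a finite normal mixture $f$. Given $Z=z$, let $(\eps,W)$ follow a convex combination of $\rho^1,\dots,\rho^N$. Then each of $\eps$ and $\teps=\eps+\eta v_W(\eps)$ is independent of $Z$, and their conditional densities given $W$ are positive and continuous. Standardize both variables. The resulting coefficients $(a(w),b(w))$ differ between $w=1$ and $w=2$, and they tend to $(0,1)$ as $\eta\to0$. Let $X$ be standard normal and independent of $(\eps,W,Z)$, and put $Y=X+e^X\eps$. By Lemma \ref{reduction}, this distribution has two representations. It remains to choose $v$, $f$ and the $q^i$ so that the distribution of $(W,Z)$ is as claimed. Below, $\mathbf 1_w$ denotes the $w$-th unit vector.

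\medskip\noindent\textbf{Part a).} Let $v(e)=(0,1,e)$. For $e\notin\{0,1\}$, let $q^{\rm mid}(e)$ be the unit mass at the index of the middle entry of $v(e)$. Let $q^{\rm ext}(e)$ be the distribution on the other two indices under which $v(e)$ has the same mean. Explicitly,
$$\begin{array}{c|ccc}
&e<0&0<e<1&e>1\\\hline
q^{\rm mid}(e)&\mathbf 1_1&\mathbf 1_3&\mathbf 1_2\\[1mm]
q^{\rm ext}(e)&\big(0,\frac{-e}{1-e},\frac{1}{1-e}\big)&(1-e,e,0)&\big(1-\frac1e,0,\frac1e\big).
\end{array}$$
Any functions $q^i$ that switch between these two vectors at finitely many points are admissible in Lemma \ref{exact}.

Put $\lambda_w=\delta_w/(\delta_1+\delta_2+\delta_3)$, so that $0<\lambda_w<\delta_w$. Each of the finitely many prescribed vectors $(P(W=w|Z=z))_w$ lies in the relative interior of the hexagon
$$Q=\{p\in\Delta:p_w\leq1-\lambda_w\text{ for }w=1,2,3\}.$$
The vertices of $Q$ are $(1-\lambda_w)\mathbf 1_w+\lambda_w\mathbf 1_{w'}$ with $w\neq w'$. Each of them can be written as $\sum_j\lambda_j\mathbf 1_{\pi(j)}$ with $\pi(j)\neq j$ for all $j$, namely with $\pi(w)=w'$ and $\pi(j)=w$ otherwise.

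For small $s>0$, let $J_1=(1-s,1)$, $J_2=(0,s)$ and $J_3=(1/s,\infty)$. According to the table, on $J_j$ each of the two unit vectors other than $\mathbf 1_j$ is approximated within $s$, componentwise, by $q^{\rm mid}$ or by $q^{\rm ext}$. Choose a finite normal mixture $f$ with $|\int_{J_j}f-\lambda_j|<s$ for all $j$. For each of the six maps $\pi$, let $q^\pi$ be the approximation of $\mathbf 1_{\pi(j)}$ on $J_j$ and $q^{\rm mid}$ elsewhere. Then $\int fq^\pi$ is within $O(s)$ of the corresponding vertex.

Lemma \ref{exact} thus yields six densities whose $W$-marginals are arbitrarily close to the vertices of $Q$. If they are close enough, their convex hull contains all the prescribed vectors. Suitable convex combinations therefore reproduce the distribution of $W$ given $Z$ exactly.

\medskip\noindent\textbf{Part b).} Let $Z$ be uniform on $\{1,\dots,m\}$, let $N=m$, and use $\rho^z$ as the conditional density given $Z=z$. Write $\kappa_z=\int fq^z_z$.

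For $m=3$, keep $v$ from part a). Let $q^z(e)=q^{\rm mid}(e)$ if $z$ is the index of the middle entry of $v(e)$, and $q^z(e)=q^{\rm ext}(e)$ otherwise. Then $\sum_zq^z_z(e)=2$, so that $\kappa_1+\kappa_2+\kappa_3=2$. Let $f$ be the $N(1/2,s^2)$ density. The symmetry $e\mapsto1-e$ gives $\kappa_1=\kappa_2$. Furthermore, $\kappa_3$ is continuous in $s$ and tends to $1$ for $s\to0$ and to $0$ for $s\to\infty$. For some $s$, all three $\kappa_z$ equal $2/3$.

For $m\geq4$, let
$$v(e)=\Big(0,\ 1,\ \frac12+e,\ \frac12-e,\ \frac12,\ \dots,\ \frac12\Big),\qquad r(e)=\max\Big(\frac12,|e|\Big).$$
The largest and the smallest entry of $v(e)$ are $1/2\pm r(e)$. If $v_z(e)=1/2$, put $q^z(e)=\mathbf 1_z$. Otherwise, let $q^z(e)$ mix $z$ with the index of the extreme entry on the opposite side of $1/2$, in such a way that the mean of $v(e)$ is $1/2$. These functions are continuous outside $\{0,\pm1/2\}$, and
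$$q^z_z(e)=\frac{r(e)}{r(e)+|v_z(e)-1/2|}.$$
For $z=1,2$ this tends to $1/2$ as $e\to0$ and to $1$ as $|e|\to\infty$. For $z=3,4$ the limits are interchanged. Let $f$ be the density of $\frac12N(0,s^2)+\frac12N(0,s^{-2})$. For $s\to0$ one obtains $\kappa_z\to3/4$ if $z\leq4$, while $\kappa_z=1$ if $z\geq5$.

In both cases, Lemma \ref{exact} makes $P(W=z|Z=z)$ arbitrarily close to $\kappa_z$ for all sufficiently small $\eta$. Since $\delta_z\leq1-P(W=z|Z=z)$, the asserted bounds follow. Finally, the matrix $(P(W=w|Z=z))$ has diagonal entries above $1/2$. It is strictly diagonally dominant and hence invertible, which is \ref{A5}.\eop

\end{document}
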